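# A Short Proof of Tight Black-Box Privatization and Adaptive Composition for Entropic Secrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomly generated secret can be protected by noise that is calibrated from simulations alone. A recent manuscript establishes this through prior-weighted $\alpha$-information. It shows that per-round budgets compose against an adaptive adversary, that the resulting bound is asymptotically tight, and that finitely many samples suffice to enforce it. We prove these statements as one theorem, for any prior on a finite set, any inference criterion and any number of rounds. Composition and tightness follow from an induction on the adversary's winning probability. The finite-sample guarantee follows by adding one imaginary sample and using symmetry, as in conformal risk control, so no concentration inequality is needed. The proof also shows that a validation margin of order $1/m$ suffices with $m$ samples, in place of $1/\sqrt m$.

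**Keywords:** PAC Privacy, Adaptive Composition, $\alpha$-Information, Backward Induction, Exchangeability

## 1 Introduction

A key that is used many times leaks a little with each use. Its holder would like to know: *how much noise keeps every attacker's chance of recovering the key below a given level?* Building on PAC Privacy [9], the manuscript [3] answers in three parts: ❶ *soundness*, that budgets checked along the observed transcript bound the overall success rate; ❷ *tightness*, that greedily chosen reference distributions are jointly optimal and give an asymptotically exact bound; and ❸ *implementation*, that the budgets can be enforced from samples.

### 1.1 Privatization and Composition

The following problem covers both a single release and repeated use of the secret.

**Problem 1 (Tight privatization from simulations).** A secret is drawn once from a known prior. An adversary makes $T$ adaptive queries, sees a noisy response to each, and then guesses. The user does not know the adversary's strategy, but can simulate the leakage on fresh secrets. Choose the noise in each round so that the guess succeeds with at most a prescribed probability, using a bound that is asymptotically exact.

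The solution is the main result of [3]. It is stated there as Theorems 2–5 for $T=1$ and Theorems 7–9 for general $T$. Theorem 1 below contains these seven statements, and its proof uses no result of [3]. Section 4.2 gives the correspondence, including the places where a printed statement must be read as in its own proof.

### 1.2 Techniques Overview

For ❶ and ❷, the proof in [3] first develops a static theory from the optimal decoder. It then turns the interaction into one static channel, whose reference contains a copy of the adversary. Finally it rearranges the transcript integral and checks the equality case of Hölder's inequality for the whole transcript.

We follow the winning probability directly. It obeys a linear recursion, and at the end of the game it is at most the $\ell_\alpha$ norm of a vector of scores. Each budget limits the growth of that norm in one round. One induction therefore gives ❶, and the same induction with its inequality reversed gives the lower bound in ❷. The norm does not involve the references, so choosing a reference in one round cannot affect the next round's problem. This is why the greedy choice is optimal. The static theory is just the case $T=1$.

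Part ❸ has the longest of the original proofs [3, App. E]. That proof introduces a noise level that saturates the budget and applies Hoeffding's inequality there. It then tracks the movement of the validation threshold and combines a good event with a bad one. But the desired conclusion is only a bound on an expectation, and the symmetry argument of conformal risk control [2] supplies such a bound in one line. We observe that the validation test of [3] implies the conformal test for *every* sample size and confidence parameter. The symmetry argument thus applies to the original algorithm and replaces all four steps.

## 2 Preliminaries

### 2.1 Statistical Divergence

Fix $\alpha>1$. Densities are taken with respect to a measure $\mathrm do$ dominating the finitely many laws in the round at hand. This is Lebesgue measure once Gaussian noise has been added. All maps are measurable, and we set $0^{1-\alpha}=\infty$ and $0\cdot\infty=0$.

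**Definition 1 ($\alpha$-Divergence).** *For an integrable $f\ge0$ and a probability density $W$, let*
$$D_\alpha(f\,\|\,W)=\int f(o)^\alpha\, W(o)^{1-\alpha}\,\mathrm do .$$

We need two standard properties, proved in Appendix A.

**Lemma 1 (One-round inequalities).**

1. *$\big(\int f\big)^\alpha\le D_\alpha(f\|W)$, with equality if $f$ is a multiple of $W$.*
2. *On $\mathbb R^d$, if $\varphi$ is a Gaussian density, then $D_\alpha(f*\varphi\,\|\,W*\varphi)\le D_\alpha(f\|W)$.*

### 2.2 Privacy Definitions

As in [3], the secret space $\mathcal X$ is finite. Write $N=|\mathcal X|$, let $p$ be the prior, and let $\rho:\mathcal X\times\mathcal X\to\{0,1\}$ be the inference criterion. *Identification* is the criterion $\rho(a,x)=\mathbf 1[a=x]$.

**Definition 2 (Adaptive experiment [3]).** *Draw $x\sim p$ and start from the empty transcript $\emptyset$. In each of $T$ rounds, with current transcript $\tau$:*

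1. *A query $v$ is drawn from a law that depends only on $\tau$.*
2. *A response $o$ is drawn from the user's density $M_{\tau v}(o\mid x)$, and the transcript becomes $\tau vo$.*

*The adversary then draws a guess $a$ from a law that depends only on the transcript, and wins if $\rho(a,x)=1$. The supremum of the winning probability over all adversaries is $\delta_\rho$.*

An adversary with private memory is covered by fixing its coins. The *length* of a transcript is its number of rounds.

### 2.3 Bayesian Analysis Tools

**Definition 3 (Weights, scores and cost).** *Define weights by*
$$w_\emptyset(x)=p(x),\qquad w_{\tau vo}(x)=w_\tau(x)\,M_{\tau v}(o\mid x).$$
*The score of a guess $a$ and the norm of the scores are*
$$H_\tau(a)=\sum_x\rho(a,x)\,w_\tau(x),\qquad S(\tau)=\Big(\sum_aH_\tau(a)^\alpha\Big)^{1/\alpha}.$$
*A reference process $W$ assigns a probability density $W_{\tau v}$ to each pair $(\tau,v)$. The cost of a round is*
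$$C(\tau,v)=D_\alpha\big(S(\tau v\,\cdot)\,\big\|\,W_{\tau v}\big)=\sum_aD_\alpha\big(H_{\tau v\,\cdot}(a)\,\big\|\,W_{\tau v}\big).\tag{1}$$

We assume $S(\emptyset)>0$, since otherwise no adversary can win.

## 3 Sample-Based Calibration of a Single Release

The sum in (1) may be too long to compute, but it can be written as the mean of a loss $G(a)$ over $a\sim p$. The solver of [3] adds noise until an empirical mean of the loss is small enough.

**Algorithm 1** (Randomization solver of [3]).

1. **Input:** a budget $r\ge0$, a sample size $m\ge1$, and parameters $r'$, $R$ and $\gamma\in(0,1)$ with $(1-\gamma)r'+\gamma R\le r$.
2. Use a training sample to choose candidate $0$, consisting of a mechanism and a reference. In [3] this step minimizes a utility loss under an empirical constraint; any rule will do here.
3. Candidate $k+1$ adds independent $\mathcal N(0,\sigma^2I)$ noise to the mechanism and the reference of candidate $k$. Let $G_k$ be the loss of candidate $k$, and let $B_k\ge\max_aG_k(a)$ be a finite bound.
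4. Draw fresh i.i.d. $x_1,\dots,x_m\sim p$. Put $L_k=\frac1m\sum_{i=1}^mG_k(x_i)$ and $\varepsilon=\sqrt{\ln(1/\gamma)/(2m)}$.
5. **Output:** the first candidate $K$ with
$$L_K+\varepsilon B_K\le r'\quad\text{and}\quad B_K\le R.\tag{2}$$

Like [3], we analyze the returned mechanism, so the algorithm is assumed to halt almost surely.

**Lemma 2 (Calibration by symmetry).** *Let $G_0\ge G_1\ge\cdots$ be real functions on $\mathcal X$ with $G_k\le B_k$, and let $x_0,\dots,x_m$ be i.i.d. from $p$. If a finite index $K$, determined by $x_1,\dots,x_m$, satisfies*
$$mL_K+B_K\le(m+1)\,r,\tag{3}$$
*then $\mathbb E\,G_K(x_0)\le r$. Moreover, for the inputs of Algorithm 1, (2) implies (3).*

The first assertion is the conformal risk control theorem [2, Thm. 1], with a bound that may depend on $k$. Appendix B proves both assertions. Together with Lemma 1(2), they give [3, Thm. 1]. The losses may be negative, which matters for composition.

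*Remark 1 (A smaller margin).* Suppose $B_K>r$. Test (3) asks for $r-L_K\ge(B_K-r)/m$, while Appendix B shows that (2) demands at least $(B_K-r)/\sqrt m$. All guarantees below still hold if Algorithm 1 stops as soon as (3) is met.

## 4 History-Dependent Composition

### 4.1 The Main Theorem

The *greedy* reference is
$$W^\star_{\tau v}(o)\propto S(\tau vo).$$
Its normalizing constant is at most $\sum_aH_\tau(a)<\infty$. If that constant is zero, choose any density.

To compare whole reference processes, fix a query strategy, write $\tau_t=v_1o_1\cdots v_to_t$, and define the global cost
$$U(W)=\mathbb E_{v_1}\!\int\!\mathrm do_1\cdots\mathbb E_{v_T}\!\int\!\mathrm do_T\;S(\tau_T)^\alpha\prod_{t=1}^TW_{\tau_{t-1}v_t}(o_t)^{1-\alpha}.\tag{4}$$

For sampling we assume, as the losses in [3] do, that $p$ is positive. The plain and centered losses are
$$G(a)=\frac{D_\alpha\big(H_{\tau v\,\cdot}(a)\,\|\,W_{\tau v}\big)}{p(a)},\qquad \bar G(a)=G(a)-r_t\,\frac{H_\tau(a)^\alpha}{p(a)}.\tag{5}$$

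**Theorem 1 (Tight adaptive privatization).** *Let $r_1,\dots,r_T>0$ and*
$$\Delta=S(\emptyset)\,(r_1\cdots r_T)^{1/\alpha}.$$
*In each condition below, $t$ ranges over $1,\dots,T$ and $\tau$ over transcripts of length $t-1$.*

**(a) Soundness.** *An adversary wins with probability at most $\Delta$ if its queries satisfy*
$$\mathbb E_v\,C(\tau,v)\le r_t\,S(\tau)^\alpha.\tag{6}$$
*In particular, $\delta_\rho\le\Delta$ if $C(\tau,v)\le r_tS(\tau)^\alpha$ for every $v$.*

**(b) Tightness.** *The reference $W^\star_{\tau v}$ minimizes $C(\tau,v)$, and the minimum is $\big(\int S(\tau vo)\,\mathrm do\big)^\alpha$. Suppose this minimum always equals $r_tS(\tau)^\alpha$. Then, for every query strategy, the best guess wins with probability between $N^{-1/\alpha}\Delta$ and $\Delta$, and*
$$\min_WU(W)=U(W^\star)=\Delta^\alpha .$$

**(c) Implementation.** *Suppose each round runs Algorithm 1 on fresh samples, with budget $0$ and loss $\bar G$, possibly scaled by a positive factor depending on $\tau$. Then $\delta_\rho\le\Delta$. For $T=1$, running it with loss $G$ and budget $\delta^\alpha>0$ gives $\delta_\rho\le\delta$.*

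The proof is in Appendix C. The probabilities in (c) include the calibration samples, as in [3]. Condition (6) needs to hold only on average, and this is what lets Lemma 2 feed directly into (a).

### 4.2 Recovering the Original Statements

**Static leakage.** Take $T=1$ and a single query $v$. Then $C(\emptyset,v)^{1/\alpha}$ is the prior–reference-weighted information $\mathsf I^W_{\alpha,\rho}$ of [3]. When it is finite, choose $r_1=C(\emptyset,v)/S(\emptyset)^\alpha$. Part (a) gives $\delta_\rho\le\mathsf I^W_{\alpha,\rho}$, which is [3, Thm. 2].

The first sentence of (b) is [3, Thm. 3]. For $\mathsf I_{\alpha,\rho}=\min_W\mathsf I^W_{\alpha,\rho}$, the rest of (b) gives
$$\delta_\rho\le\mathsf I_{\alpha,\rho}\le N^{1/\alpha}\,\delta_\rho .$$
This is [3, Thm. 4] with a rate. The last sentence of (c) is [3, Thm. 5].

**Composition.** Section 4 of [3] treats identification, where $H_\tau=w_\tau$. Let $Z$ be the product of the past reference densities along $\tau$. The prefix coefficient and the per-round divergence of [3] are
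$$A_{t-1}(x)=\frac{w_\tau(x)^\alpha}{p(x)\,Z^\alpha},\qquad D_t(x)=D_\alpha\big(M_{\tau v}(\cdot\mid x)\,\|\,W_{\tau v}\big).$$
Hence
$$\mathbb E_x[A_{t-1}]=\frac{S(\tau)^\alpha}{Z^\alpha},\qquad \mathbb E_x[A_{t-1}D_t]=\frac{C(\tau,v)}{Z^\alpha},\qquad A_{t-1}(D_t-r_t)=\frac{\bar G}{Z^\alpha}.$$
Transcripts with $Z=0$ can be ignored: finite cost forces $S=0$ almost everywhere on the zero set of a reference, and $S$ then stays zero.

Thus condition (21) of [3] is exactly $C(\tau,v)\le r_tS(\tau)^\alpha$, and (4) is the global bound in [3, Thm. 6]. Parts (a), (b) and (c) give Theorems 7, 8 and 9 of [3], respectively, with
$$\delta_\rho^\alpha\le\Big(\sum_xp(x)^\alpha\Big)\prod_{t=1}^Tr_t\le\prod_{t=1}^Tr_t.\tag{7}$$

*Remark 2 (Reading the printed statements).* In four places we follow the proofs or the accompanying formulas of [3].

1. Its Theorems 7 and 9 print only the outer bound in (7). Since $D_t\ge1$ forces $r_t\ge1$, the prior factor is what makes the bound useful. Its Appendix K absorbs this factor into $r_1$; we keep it explicit.
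2. Its formula (23) repeats the prior factor and the power already contained in $A_{t-1}$. We use $W^\star\propto(\mathbb E_x[A_{t-1}M^\alpha])^{1/\alpha}$, in agreement with its Theorem 3 and the empirical formula after its Theorem 9. The bound minimized is the prior-weighted one, whose equality case its Appendix L invokes.
3. Its Algorithm 2 displays an uncentered loss. We use the centered loss and zero budget specified in its Theorem 9 and Appendix M.
4. Its Theorems 1, 5 and 9 do not say how the reference changes as noise is added. Step 3 of its Appendix E processes the mechanism and reference together, so that the losses are nonincreasing. Algorithm 1 above does the same, and our proof accepts any other references with nonincreasing losses.

The last condition cannot simply be dropped, as Appendix D shows.

**Proposition 1 (Unrestricted references).** *If references may vary arbitrarily with the noise level, Algorithm 1 can certify $\delta_\rho\le0.6$ for a single release whose true success rate is arbitrarily close to $1$.*

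## 5 Additional Related Work

We know of no proof of the results of [3] other than the original. The tools used here are established ones.

**Norms of the posterior.** For identification, the integral of $S$ is a transform of Arimoto's conditional entropy [4], and the optimal reference goes back to Sibson [8]. The scores $H$ are the expected gains of quantitative information flow [1]. Rényi converses for channels with feedback appear in [7]. Yavas [10, Lemma 2] bounds the one-step decrease of posterior Rényi entropy through Sibson information, a close relative of our inductive step.

**Adaptive adversaries.** Boreale and Pampaloni [6] analyze adaptive leakage by a Bellman equation and backward induction. Zhu, Sridhar and Devadas [11] prove adaptive composition for PAC Privacy by calibrating noise to the current posterior. Their theorem controls mutual information and does not give the two-sided estimate in Theorem 1(b).

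**Risk control.** The Hoeffding argument in [3] resembles the calibration method of Bates et al. [5]. The symmetry argument that replaces it, and the $1/m$ margin, are due to Angelopoulos et al. [2], who also show that their rule can fail without monotonicity. What we add is the implication from (2) to (3), and the averaged induction that carries this guarantee through an adaptive interaction.

## 6 Conclusion and Future Prospects

Soundness, tightness and sample-based enforcement of prior-weighted $\alpha$-information follow from Hölder's inequality in one round, an induction and a symmetry. The argument handles every inference criterion at once, and under the hypothesis of Theorem 1(b) it loses at most $(\log_2N)/\alpha$ bits, whatever the number of rounds.

We have not treated the separate mechanism-agnostic and KL bounds of [3]. Two operational questions also remain. One is the cost of evaluating the losses (5). The other is convergence of the empirical optimizer to the utility-optimal noise, which [3] asserts informally after its Theorem 5 and which we do not claim.

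## A Proof of Lemma 1

We may assume $D_\alpha(f\|W)<\infty$, so $f=0$ almost everywhere on $\{W=0\}$. Put $g=f^\alpha W^{1-\alpha}$. Then $f=g^{1/\alpha}W^{1-1/\alpha}$, and Hölder's inequality gives, for any bounded $\psi\ge0$,
$$\Big(\int f\psi\Big)^\alpha\le\Big(\int g\psi\Big)\Big(\int W\psi\Big)^{\alpha-1}.$$
Taking $\psi=1$ proves the first claim, and the equality case is immediate. Taking $\psi=\varphi(o-\cdot)$ gives $(f*\varphi)^\alpha(W*\varphi)^{1-\alpha}\le g*\varphi$ at each $o$. Integration over $o$ proves the second claim. ∎

## B Proof of Lemma 2

Let $J$ be the first index with $\sum_{i=0}^mG_J(x_i)\le(m+1)r$. By (3) and $G_K(x_0)\le B_K$, we have $J\le K$. Since $J$ is a symmetric function of $x_0,\dots,x_m$,
$$\mathbb E\,G_K(x_0)\le\mathbb E\,G_J(x_0)=\mathbb E\,\frac1{m+1}\sum_{i=0}^mG_J(x_i)\le r .$$
These expectations exist because every loss is at most $B_0$.

Now assume (2) and drop the index $K$. If $B\le r$, then $L\le B\le r$ and (3) holds. Otherwise $B>r\ge0$. Test (2) gives $(1-\gamma)(L+\varepsilon B)+\gamma B\le r$, so
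$$r-L\ge\varepsilon B+\frac{\gamma}{1-\gamma}(B-r)\ge(\varepsilon+\gamma)(B-r).$$
Integrating $1/u\ge4(1-u)$ over $[\gamma,1]$ gives $\ln(1/\gamma)\ge2(1-\gamma)^2$. Therefore
$$\varepsilon+\gamma\ge\frac{1-\gamma}{\sqrt m}+\gamma\ge\frac1{\sqrt m}\ge\frac1m .$$
Thus $m(r-L)\ge B-r$, which is (3). ∎

## C Proof of Theorem 1

*Part (a).* Fix the adversary. Let $P_\tau(x)$ be its winning probability when play resumes from $\tau$ with secret $x$, and put
$$V(\tau)=\sum_xw_\tau(x)\,P_\tau(x).$$
Its overall winning probability is $V(\emptyset)$. Conditioning on the next round, or on the final guess, gives
$$V(\tau)=\begin{cases}\mathbb E_v\displaystyle\int V(\tau vo)\,\mathrm do&\text{if $\tau$ has length less than $T$,}\\[2mm] \mathbb E_a\,H_\tau(a)&\text{if $\tau$ has length $T$.}\end{cases}\tag{8}$$

Put $c_t=(r_{t+1}\cdots r_T)^{1/\alpha}$, with $c_T=1$. We claim that $V\le c_tS$ at length $t$. This holds at length $T$ because $H_\tau(a)\le S(\tau)$. Suppose it holds at length $t$, and let $\tau$ have length $t-1$. By (8), Lemma 1(1), concavity of $z^{1/\alpha}$ and (6),
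$$V(\tau)\le c_t\,\mathbb E_v\!\int S(\tau vo)\,\mathrm do\le c_t\big(\mathbb E_v\,C(\tau,v)\big)^{1/\alpha}\le c_{t-1}S(\tau).$$
At length $0$ the claim is $V(\emptyset)\le\Delta$.

*Part (b).* The first sentence is Lemma 1(1). The hypothesis then says that
$$\int S(\tau vo)\,\mathrm do=r_t^{1/\alpha}S(\tau).\tag{9}$$
Guessing an $a$ of largest score gives $V\ge N^{-1/\alpha}S$ at length $T$. By (8) and (9), induction gives $V\ge N^{-1/\alpha}c_tS$ at every length $t$. Hence $V(\emptyset)\ge N^{-1/\alpha}\Delta$, and (a) supplies the upper bound.

In (4), integration over $o_T$ turns $S(\tau_T)^\alpha$ times the last reference factor into $C(\tau_{T-1},v_T)$. This is at least $r_TS(\tau_{T-1})^\alpha$, with equality for $W^\star$. Repeating for $o_{T-1},\dots,o_1$ gives $U(W)\ge\Delta^\alpha=U(W^\star)$.

*Part (c).* Fix the transcript, the query and the training step of the current round. The function $o\mapsto H_{\tau vo}(a)$ is a linear combination of the densities $M_{\tau v}(o\mid x)$, so adding Gaussian noise convolves it with a Gaussian. By Lemma 1(2), both losses in (5) are nonincreasing along the candidates. By (1), each candidate satisfies
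$$\mathbb E_{a\sim p}\,G(a)=C(\tau,v),\qquad \mathbb E_{a\sim p}\,\bar G(a)=C(\tau,v)-r_tS(\tau)^\alpha .$$
Lemma 2 with budget $0$ therefore shows that the returned candidate has expected cost at most $r_tS(\tau)^\alpha$. A positive scaling of $\bar G$ does not change this conclusion.

Now regard each round's calibration samples and coins as part of that round's query. The enlarged query still has a law depending only on the enlarged transcript, and together they determine the mechanism and the reference. Every original adversary is an adversary in this experiment that ignores the extra data. The bound on expected cost is exactly (6), so (a) gives $\delta_\rho\le\Delta$.

For $T=1$ and loss $G$, Lemma 2 bounds the expected cost by $\delta^\alpha$. The same argument with $r_1=\delta^\alpha/S(\emptyset)^\alpha$ gives $\delta_\rho\le\delta$. ∎

## D Proof of Proposition 1

Take identification, $\alpha=2$, $m=200$, and the uniform prior on $\{1,\dots,N\}$ with $N=8000$. The admissible mechanisms are $M_j(\cdot\mid x)=\mathcal N(\lambda x,j)$ for integers $j\ge1$, and $\sigma^2=1$. Let $a^1,a^2,\dots$ run through $\mathcal X^m$ cyclically, and give $M_j$ the reference
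$$W_j=\frac1{2N}\sum_xM_j(\cdot\mid x)+\frac1{2m}\sum_{i=1}^mM_j(\cdot\mid a^j_i).$$
The loss at $x$ is $D_2(M_j(\cdot\mid x)\|W_j)/N$. For probability densities, $W\ge cM$ implies $D_2(M\|W)\le1/c$. So the loss is at most $2$ everywhere, and at most $2m/N=0.05$ at the entries of $a^j$.

Set all bounds $B_k$ and $R$ to $2$, and take $\gamma=e^{-4}$, $r'=0.25$ and $r=0.6^2$. These inputs are admissible, and $\varepsilon=0.1$. The least variance with training loss at most $r'$ is at most $N^m$, since the training sample occurs among the first $N^m$ tuples. Test (2) passes whenever $a^j$ equals the validation sample.

The algorithm therefore returns a variance of at most $2N^m$, whatever the value of $\lambda$. Rounding $o/\lambda$ recovers the secret with probability tending to $1$ as $\lambda\to\infty$. ∎
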